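# The Price of Teams in Target Assignment and Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal makespan of the TAPF (combined target-assignment and path-finding) problem depends on the number of teams. For a connected graph with $m$ agents, let $M_K$ be the largest optimal makespan of an instance with at most $K$ teams. The ratio $M_2/M_1$ can be $\Omega(m)$. We show that further teams are far cheaper, provided that $m$ is large enough and a constant fraction of the vertices is empty. On every such graph on which all two-team instances are solvable, $M_K=O(M_2\log^2 m)$, even if each agent is its own team. A constant number of equally large teams needs only makespan $O(M_2)$. If degrees and corridor lengths are bounded, then $M_K=O(M_2\log K)$, and one family of graphs attains this bound for all $2\le K\le m$ at once.

## 1 Introduction

Warehouse robots are often interchangeable within groups, for example when they carry goods to the same station. Ma and Koenig [17] model this situation as the **TAPF problem**. Each team has as many targets as agents and may occupy them in any order. One team gives the anonymous multi-agent path-finding (MAPF) problem, and one team per agent gives the non-anonymous one.

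Their second experiment fixes the number of agents at 100 and varies the number of teams. The mean optimal makespan rises from 11.1 for two teams to 39.76 for fifty. Their worst-case bound, $O(|V|^3)$, does not depend on the number of teams.

This suggests a question about the **price of teams**. If a graph lets any two teams with $m$ agents in total reach their targets in $T$ time steps, how long can $K$ teams need? Splitting the teams in half recursively does not answer it. A two-team plan may permute each team arbitrarily and thus destroy the work of the earlier splits.

### 1.1 Related Work

Worst-case makespans have mostly been studied for the two extreme numbers of teams:

- For the **anonymous MAPF problem**, the optimal makespan is less than the number of agents plus the diameter [21].
- For the **non-anonymous MAPF problem**, there are general polynomial bounds [12] and tight bounds for rectangular grids [4]. McManamon and Yu [18] bound our quantity $M_m$ for several families, including cycles with a chord and random cubic graphs.

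Between the extremes, feasibility of the sequential problem is decidable in polynomial time [7], while optimizing the makespan is NP-hard even for two teams on trees [6]. The closest quantitative work is by Gozon and Yu [8], who bound the makespans of colored sliding-tile puzzles on grids. We know of no earlier comparison between different numbers of teams on arbitrary graphs.

Network routing provides two related comparisons. The flow-cut theorem of Leighton and Rao [14] passes from one commodity to many at a logarithmic loss. Together with packet scheduling [13] and local swaps, it gives the case $K=m$ of our Theorem 2 when $m=\Theta(|V|)$. However, its paths can be too long for small $K$, and flows can badly underestimate the makespan in long corridors (Section 5.1). The cut-matching game [9, 10] builds an expander from single-commodity flows. We play this game with collision-free plans.

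### 1.2 Contribution

Let the graph have $n$ vertices, of which $h=n-m$ are empty.

- **Arbitrary graphs (Theorem 1).** If $m\ge128$, $h\ge4$ and $M_2$ is finite, then $M_m=O((n/h)\log^2m)\cdot M_2$. Instances in which every team has at least $\delta m$ agents need only makespan $O_\delta(n/h)\cdot M_2$.
- **Short corridors (Theorem 2).** If degrees and corridor lengths are bounded, $h=\Omega(n)$ and $m$ is large enough, then $M_K=O(M_2\log K)$ for all $K\ge2$ and all team sizes.
- **Tightness (Theorem 3).** Some graphs of this kind have $M_K=\Theta(M_2\log K)$ for all $2\le K\le m$.

## 2 Worst-Case Makespans

In this section, we define the quantities to be compared and collect the tools that both upper bounds use.

### 2.1 Definition and Properties

We use the model of [17]. There are $m\ge2$ agents on distinct vertices of a connected undirected graph $G=(V,E)$. In each time step, each agent waits or moves along an edge. No two agents may occupy the same vertex or cross the same edge in opposite directions. An agent may enter a vertex that another agent is leaving. Every plan can be run backwards.

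Let $M_K$ be the largest optimal makespan of a TAPF instance on $G$ with $m$ agents and at most $K$ teams. It is infinite if some such instance is unsolvable. A *corridor* is a path all of whose vertices have degree two in $G$.

The *length* of a family of walks is the largest number of edges in one of them. Its *load* is the largest number of them that contain one vertex. Let $\tau$ be the least integer such that any $A,B\subseteq V$ with $|A|=|B|\le m$ can be matched one-to-one by walks of length and load at most $\tau$.

**Property 1.** *We have $\operatorname{diam}(G)\le\tau\le2M_2$. If $Z$ meets every path between two sets of $k\le m$ vertices each, then $k\le\tau|Z|$.*

*Reason.* Let one team move from $A$ to $B$, and let the other agents form a second team. The walks of the first team have length at most $M_2$ and load at most $M_2+1$. The other claims follow from the definition of $\tau$. ∎

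Fix a set $X$ of $m$ vertices. The *cost* $\|g\|$ of a permutation $g$ of $X$ is the least makespan of a plan that takes the agent at each $x\in X$ to $g(x)$. Thus $\|g^{-1}\|=\|g\|$ and $\|gg'\|\le\|g\|+\|g'\|$. An *exchange* of disjoint sets $A,B$ is the product of the transpositions $(a\ \varphi(a))$ for some bijection $\varphi:A\to B$.

A *phase* is a task given by pairwise disjoint sets $A_{ij}\subseteq X$, for $i\ne j$, where $|A_{ij}|=|A_{ji}|$ and team $i$ occupies $A_{ij}$. The task is to put team $j$ on $A_{ij}$ and leave the same team as before on every other vertex of $X$. Any exchanges of the sets $A_{ij}$ with the sets $A_{ji}$ accomplish it.

**Property 2.** *(a) For all $A,B\subseteq X$ of equal size, some $g$ with $\|g\|\le M_2$ maps $A$ to $B$. (b) Every instance can be solved by two plans of makespan at most $M_1$ with two phases between them.*

*Reason.* Part (a) is a two-team instance. For (b), move both the start configuration and the target configuration anonymously to $X$. The second of these plans will be run backwards. The two resulting arrangements of the teams differ by a permutation of $X$, which is a product of two involutions. For each involution, let $A_{ij}$ be the set of vertices on which it replaces team $i$ by team $j$. The involution maps $A_{ij}$ onto $A_{ji}$, so their sizes agree. ∎

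**Property 3.** *A tree of maximum degree $\Delta$ with at least $s$ marked vertices can be partitioned into subtrees with between $s$ and $(\Delta+1)s$ marked vertices each.*

*Reason.* Root the tree and repeatedly cut off a lowest subtree with at least $s$ marks. It has at most $\Delta s$ marks. Join the remainder, if any, to an adjacent piece. ∎

### 2.2 Routing via Swaps

We also use an auxiliary model [1]. Every vertex of a graph $H$ holds a token, and a *swap step* transposes the tokens along the edges of a matching.

We need the theorem of Leighton, Maggs and Rao [13]. Suppose that packets have edge-simple paths of length at most $\ell$ in a directed network and that at most $\ell$ paths use any edge. Then the packets can be delivered in $O(\ell)$ steps so that the queue at the end of each edge has at most an absolute constant size. Packets that have not started or have already arrived do not count toward the queues.

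**Property 4.** *Let $H$ have bounded degree, and let $\{a_i,b_i\}$ be disjoint pairs of vertices. The product of the transpositions $(a_i\ b_i)$ takes (a) $O(1)$ swap steps if every pair is at distance $O(1)$, and (b) $O(\ell)$ swap steps if $H$ is connected and the pairs are joined by walks of length and load at most $\ell$.*

*Reason.* (a) The ends of a short path can be transposed by $O(1)$ swaps along it. Each such path meets $O(1)$ others, so the paths split into $O(1)$ classes of disjoint paths.

(b) We first restate the cited theorem for vertices. Given simple paths in any graph, add a hub $o$ and replace each path $v_0,v_1,\dots,v_k$ by the edge-simple directed path $v_0,o,v_1,o,\dots,v_k$. Regard a packet as being at $v$ if its last edge was $(o,v)$ or $(v,o)$. Paths of length and load $O(\ell)$ can thus be scheduled in $O(\ell)$ steps with at most $\kappa$ packets at each vertex, apart from those that start or end there. Here $\kappa$ is an absolute constant.

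Partition $H$ into connected clusters of size between $2\kappa+4$ and $O(1)$, using Property 3. If $H$ is too small for this, use (a). Split the pairs into $O(1)$ classes so that each cluster meets at most one pair of each class. We handle the classes in turn.

Mark the tokens of the current class. Turn its walks into simple paths in the graph of clusters, and schedule each token $a_i$ toward the cluster of $b_i$. A cluster never holds more than $\kappa+2$ marked tokens. In each step, we can therefore transpose every moving token with a distinct unmarked token of the cluster that it enters. This takes $O(1)$ swap steps by (a).

At the end, transpose $a_i$ and $b_i$ inside their common cluster and run all earlier swaps for this class backwards, as in [1, 19]. This restores all unmarked tokens. ∎

## 3 Arbitrary Graphs

In this section, we turn two-team plans into plans for any number of teams. We assume that $m\ge128$, $h\ge4$ and $M_2<\infty$.

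A matching $W$ on $X$ is a **switch of cost $c$** if, for every subset of its pairs, the product of the corresponding transpositions has cost at most $c$. The pairs need not be edges of $G$. The image $gW$ of such a switch is a switch of cost $c+2\|g\|$.

The construction has two levels, which are linked by the following condition on a number $S\ge M_2$.

> **(H)** For every $A\subseteq X$ with $|A|\le m/2$, some switch of cost $S$ with $\lfloor m/2\rfloor$ pairs matches every element of $A$ to an element outside $A$.

The high level derives fast plans from (H) and does not look at the graph. The low level proves (H) with $S=O(M_2n/h)$.

### 3.1 High-Level Construction

Assume (H). Call $A\subseteq X$ *balanced* if $m/4\le|A|\le m/2$. Given switches $W_1,\dots,W_t$, let $\pi=\sigma_t\cdots\sigma_1$, where $\sigma_i$ transposes each pair of $W_i$ independently with probability $1/2$. Write $f_A(u)=\Pr[u\in\pi(A)]$. The next argument uses the entropy potential of [9].

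**Property 5.** *There are $t\le32\ln m$ switches of cost $S$, with $\lfloor m/2\rfloor$ pairs each, such that every balanced $A$ satisfies*
$$\sum_u f_A(u)(1-f_A(u))>m/32.$$

*Reason.* Let $p_u$ be the distribution of $\pi^{-1}(u)$, and let $\Phi\le m\ln m$ be the sum of the entropies of these distributions. Start with $t=0$ and $\Phi=0$.

Suppose that a balanced $A$ violates the inequality. Rounding $f_A$ to values in $\{0,1\}$ changes it by at most $m/16$ in the $\ell_1$ norm. Since $\sum_u f_A(u)=|A|$, some set $B$ with $|B|=|A|$ has $\|f_A-1_B\|_1\le m/8$. Append the switch that (H) gives for $B$. Its pairs $uv$ with $u\in B$ satisfy
$$\sum (f_A(u)-f_A(v))\ge|A|-m/8\ge m/8.$$

The new switch replaces $p_u$ and $p_v$ by their average for each of its pairs. By Pinsker's inequality, this raises the sum of their entropies by at least the square of their total variation distance, and hence by at least $(f_A(u)-f_A(v))^2$. By the Cauchy–Schwarz inequality, $\Phi$ rises by at least $(m/8)^2/(m/2)=m/32$. The process thus stops after at most $32\ln m$ switches. ∎

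A graph has *expansion* $\alpha$ if at least $\alpha|D|$ edges leave every set $D$ of at most half of its vertices.

**Property 6.** *Some union of $2^{14}$ switches of cost $O(S\log m)$ induces a multigraph of expansion $1/64$ on a set $Y\subseteq X$ with $|Y|>3m/4$.*

*Reason.* Take the switches of Property 5, and note that $t\ge1$. Fix a balanced $A$ and write $f=f_A$. For every $J\subseteq X$,
$$\Pr[J\subseteq\pi(A)]\le\prod_{u\in J}f(u).\tag{1}$$
This is the negative correlation of the symmetric exclusion process [15]. It follows by induction on $t$, by conditioning on $\sigma_t$ and averaging. Let a pair of $W_t$ have the previous values $x,y$. It contributes the factor $(x+y)/2$ if one of its ends is in $J$, and $xy\le((x+y)/2)^2$ if both are.

Let $I$ count the pairs of $W_t$ inside $\pi(A)$. For $\lambda\ge0$, expanding the product and using (1) gives
$$\mathbb E\,e^{\lambda I}\le\prod_{uv\in W_t}\bigl(1+(e^\lambda-1)f(u)f(v)\bigr).$$
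Hoeffding's bound thus applies as it does to independent indicators. Except with probability $e^{-m/2^{14}}$, we have $I\le\sum_{uv\in W_t}f(u)f(v)+m/256$.

Since $f(u)=f(v)$ for $uv\in W_t$, the number of pairs with exactly one end in $\pi(A)$ is then at least
$$|A|-1-2I\ \ge\ \sum_u f(u)(1-f(u))-1-m/128\ \ge\ m/64.$$
This is also the number of pairs of $\pi^{-1}W_t$ that leave $A$, and $\pi^{-1}W_t$ is a switch of cost $(2t+1)S$. Take the union of $2^{14}$ independent copies of it. Since $2^me^{-m}<1$, some outcome has at least $m/64$ edges leaving every balanced set.

Start with $Y=X$. While some nonempty $D\subseteq Y$ with $|D|\le|Y|/2$ has fewer than $|D|/64$ edges to $Y\setminus D$, delete it. Fewer than $m/64$ edges ever join $Y$ to $X\setminus Y$. If $|X\setminus Y|$ reached $m/4$, it would be at most $5m/8$ when it first did so. Then $Y$ or $X\setminus Y$ would be balanced, which is impossible. ∎

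**Property 7.** *Every permutation of $X$ has cost $O(S\log^2m)$.*

*Reason.* In a graph with $N$ vertices, bounded degree and constant expansion, any disjoint pairs can be joined by paths of length and load $O(\log N)$ [14]. By Property 4, every involution of $Y$ thus takes $O(\log m)$ swap steps in the graph of Property 6. Each swap step splits into subsets of $2^{14}$ switches and costs $O(S\log m)$.

Every permutation of $X$ is a product of two involutions, and hence of four involutions that each move at most $m/2+1\le|Y|$ elements. By Property 2(a), each of them is conjugate to an involution of $Y$ by a permutation of cost at most $M_2$. ∎

For large teams, a cancellation argument that goes back to König [11] removes the logarithms.

**Property 8.** *If every team has at least $\delta m$ agents, then every phase takes $O_\delta(S)$ time steps.*

*Reason.* All constants here may depend on $\delta$. Call a map between subsets of $X$ *short* if it moves every element by distance $O(1)$ in a union of $O(1)$ switches of cost $O(S)$. By Property 4(a), the exchange along a short bijection between disjoint sets costs $O(S)$. By (H) and Property 2(a), every single pair is a switch of cost $3S$.

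Let $q$ be the least power of two with $q\ge2/\delta$, and let $k=\lfloor m/q\rfloor$. If $k=0$, then Property 7 suffices. Otherwise, we claim that any sets $A,B$ with $|A|=|B|\ge k$ have a short bijection.

First let $|A|=|B|=k$. Doubling $A$ with (H) a total of $\log_2q$ times gives a set $A^*$ of size $qk$ and a short $q$-to-one map $A^*\to A$. Define $B^*$ likewise. Both sets miss fewer than $q$ elements of $X$, so single pairs give a short bijection $A^*\to B^*$. These three maps define a $q$-regular bipartite multigraph between $A$ and $B$, with one edge for each element of $A^*$. It has a perfect matching, which is a short bijection.

For larger sets, choose $B'\subseteq B$ of size $|B|\bmod k$. Extend it to a $k$-set to obtain a short injection of $B'$ into $A$. What remains of $A$ and $B$ splits into the same number of $k$-sets, and this number is $O(1)$. The claim follows.

Now handle the $O(1)$ pairs $A_{ij},A_{ji}$ in turn. If $|A_{ij}|\ge k$, exchange them. Otherwise, choose $k$-sets $C,C'$ outside them that are occupied by teams $i$ and $j$. These exist since every team has at least $2k$ agents. Exchange $A_{ij}\cup C$ with $A_{ji}\cup C'$, and then $C$ with $C'$. ∎

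### 3.2 Low-Level Construction

We build switches from places where many agents can file past one junction. A **station of capacity $r$** consists of a *center* $v$, a neighbor $w$ of $v$ called the *pocket*, and two *rooms* $R_1,R_2$ with $r$ vertices each. These four parts are disjoint, and both sets $R_i\cup\{v\}$ are connected. The capacity can be lowered by removing leaves from spanning trees of these sets.

A vertex of a path $P$ is a *middle vertex* if $P$ has at least $2r$ vertices on each side of it. A *side neighbor* of $P$ is a neighbor in $G$ of a middle vertex $v$, other than the two neighbors of $v$ along $P$.

**Property 9.** *(a) If $w$ is a side neighbor of $P$, then $P\cup\{w\}$ contains a station of capacity $r$. (b) A tree with $N\ge6r+2$ vertices contains a station of capacity $r$ or a path with more than $N-10r$ middle vertices.*

*Reason.* (a) Use the middle vertex $v$ as the center, $w$ as the pocket, and the $r$ nearest vertices on each side as the rooms. If $w$ lies in one of these rooms, use the path neighbor of $v$ on that side as the pocket, and let that room start at $w$.

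(b) Let a vertex have $k\ge3$ branches of sizes $b_1\ge\dots\ge b_k$, with $b_2+\dots+b_k\ge3r$. Take the pocket from the last branch and assign the other branches alternately to two rooms. Each room gets at least $(b_2+\dots+b_k)/3\ge r$ vertices.

If there is no such vertex, then a centroid of the tree has degree two. Extend a path from it in both directions up to the first vertices of another degree. At each end, the branch that contains the centroid is the largest, so fewer than $3r$ vertices lie beyond that end. The path has more than $N-6r$ vertices. ∎

We use the balanced crown decomposition of Casel et al. [3, Theorem 7] in the following form. A connected graph with at least $s$ vertices has a vertex partition $C\cup Z\cup R$ such that:

- no edge joins $C$ and $R$, and every component of $G[C]$ has fewer than $s$ vertices;
- $C\cup Z$ contains $|Z|$ disjoint connected sets with at least $s$ vertices each; and
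- $R$ splits into connected sets with between $s$ and $3s$ vertices each.

**Property 10.** *$G$ contains disjoint stations of a common even capacity $r=O(\tau)$ whose total capacity is $\Omega(m)$.*

*Reason.* **Case 1: $m<480\tau$.** One station of capacity $r=2\lfloor m/60\rfloor$ suffices. Apply Property 9 to a spanning tree. We are done unless the middle vertices of some path form a corridor $P$ of $G$ that misses fewer than $10r\le m/3$ vertices.

Suppose that $P$ lies on a cycle. This cycle has more than $20r$ vertices. It is not all of $G$, since agents on a cycle keep their cyclic order and $M_2$ would be infinite. Thus it has a vertex of degree at least three, and Property 9(a) applies to a subpath centered there.

Otherwise, $G-P$ has two components. Fill both with agents and place the remaining agents on $P$. While an agent stays on $P$, no other agent can pass it. It can therefore never enter either component, since the agents on that side would already fill it. Making this agent a team with its target outside $P$ contradicts $M_2<\infty$.

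**Case 2: $m\ge480\tau$.** Let $r=2\tau$ and $s=40\tau\le m/12$, and take the decomposition above. If $|Z|+|R|\ge m/2$, then it provides at least $m/(6s)$ disjoint connected sets of size at least $s$. Otherwise, $|C|\ge m/2$, and the components of $G[C]$ can be split into two groups with at least $m/6$ vertices each. Since $Z$ separates the groups, Property 1 gives $|Z|\ge m/(6\tau)$. Either way, we obtain $p=\lfloor m/(6s)\rfloor\ge2$ disjoint trees with exactly $s$ vertices each.

If at least half of these trees contain stations of capacity $r$, we are done. Otherwise, at least half of them contain a path with more than $20\tau$ middle vertices. Greedily assign distinct side neighbors to these paths, at most one to each, until no more can be assigned. Let $F$ be the set of assigned vertices, and let $u$ be the number of paths that receive none.

Suppose that $u>|F|$. Let $U$ be the set of middle vertices of these $u$ paths that are not in $F$. Then $19\tau u\le|U|\le m/6$. Every neighbor of $U$ outside $U$ is in $F$ or is one of the $2u$ path vertices next to the middle parts. These at most $3u$ vertices separate $U$ from the rest of the graph, which has at least $|U|$ vertices. This contradicts Property 1.

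Hence at least $p/4$ paths receive side neighbors, and each yields a station by Property 9(a). Two of these stations meet only if the side neighbor of one lies on the path of the other. The graph of such conflicts has an orientation of out-degree at most one and is thus 3-colorable. Its largest color class has at least $p/12$ disjoint stations, of total capacity $\Omega(m)$. ∎

**Property 11.** *Condition (H) holds with $S=O(M_2n/h)$.*

*Reason.* Discard or shrink stations so that their capacities are positive, even and sum to $2k$, where $k\le\min(m/2,h/4)$ and $k=\Omega(\min(m,h))$. Fill the first room of each station and leave the rest of the station empty. This reserves at most $4k\le h$ empty vertices, so the other agents fit outside the stations.

In each station, root spanning trees of $R_1\cup\{v\}$ and $R_2\cup\{v\}$ at the center $v$. We use two operations, each of which takes one time step.

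- A *pop* chooses an occupied vertex of $R_1$ without an occupied child. It advances all agents on the path from that vertex toward the empty center by one edge.
- A *push* chooses an empty vertex of $R_2$ with an occupied parent. It advances all agents on the path from the occupied center toward that vertex by one edge.

Fix the order of these choices, and pair the agents in the order in which they are popped. A pair can pass *straight* (pop, push, pop, push) or *crossed* (pop, move to the pocket, pop, push, move back to the center, push). The two results differ only by the transposition of that pair.

Pass any chosen pairs crossed and all others straight. Then run the all-straight plan backwards. This transposes exactly the chosen pairs in $O(\tau)$ time steps, in all stations at once. An anonymous plan connects $X$ to our placement, so $X$ has a switch of cost $O(M_2)$ with $k$ pairs.

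Split $2\lfloor m/2\rfloor$ elements of $X$ into $O(m/k)=O(n/h)$ sets of even size at most $2k$. By Property 2(a), each set is perfectly matched by an image of a part of our switch, at cost $O(M_2)$. The union of these images is a switch of cost $O(M_2n/h)$ with $\lfloor m/2\rfloor$ pairs. Given $A$, choose one end from each of $|A|$ pairs, and map these ends to $A$ by Property 2(a). The image of the switch is as (H) requires. ∎

### 3.3 Analysis

**Theorem 1.** *Let $G$ be any connected graph, and suppose that $m\ge128$, $h\ge4$ and $M_2<\infty$. Then, for all $K$,*
$$M_K=O\!\left(\frac nh\log^2m\right)M_2,$$
*with an absolute constant. Every instance in which each team has at least $\delta m$ agents has optimal makespan $O_\delta(n/h)\,M_2$.*

*Proof.* Property 11 gives (H). By Property 2(b), an instance needs $2M_1\le2M_2$ time steps plus two phases. Properties 7 and 8 bound the phases. ∎

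## 4 Graphs with Short Corridors

In this section, we prove the bound $O(M_2\log K)$. Fix $\Delta$, $L$ and $\varepsilon>0$, on which all constants may depend. We assume that $G$ has maximum degree at most $\Delta$, that every corridor has at most $L$ vertices, and that $m_0\le m\le(1-\varepsilon)n$ for a large enough constant $m_0$. Since the degree is bounded,
$$\log n=O(\operatorname{diam}(G))=O(\tau).\tag{2}$$

We first assign targets fractionally, then round the assignment, and finally turn its walks into a plan.

### 4.1 Fractional Assignment

For $f,g:X\to\mathbb R_{\ge0}$, a *flow* from $f$ to $g$ is a nonnegatively weighted family of walks in $G$. Weight $f(x)$ starts at each $x$, and weight $g(x)$ ends there. Loads now count weights. Flows can be reversed, concatenated and shared proportionally among commodities.

**Property 12.** *Let $Q\ge2$, and let $f_i$ and $g_i$ have equal total mass for $i=1,\dots,Q$. Suppose that $\sum_if_i\le\beta$ and $\sum_ig_i\le\beta$ pointwise. Then there are flows from $f_i$ to $g_i$ of length $O(\tau\log Q)$ and combined load $O(\beta\tau\log Q)$.*

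*Reason.* The polytope of pairs $f,g:X\to[0,1]$ of equal mass has integral vertices. By the definition of $\tau$ and scaling, any two functions of equal mass that are bounded by $\gamma$ are thus joined by a flow of length at most $\tau$ and load at most $\gamma\tau$.

Assume that $\beta=1$. Split the commodities proportionally into at most $2Q$ pieces of mass at most $m/Q$. Place the pieces at distinct leaves of a complete binary tree with fewer than $4Q$ leaves. The mass below a node of depth $j$ is at most $4m2^{-j}$.

In stage $j=0,1,\dots$, consider each node of depth $j$. Send the sum of the current distributions of the pieces below it to the constant function of the same mass. Both functions are bounded by $8\cdot2^{-j}$. This is clear for $j=0$, and it holds for $j\ge1$ because the previous stage made the sum at the parent constant. The $2^j$ flows of a stage thus have combined load at most $8\tau$.

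After $O(\log Q)$ stages, every piece is uniform on $X$. Do the same for the functions $g_i$ and reverse those flows, as in Valiant's two-phase routing [20]. ∎

### 4.2 Integral Assignment

Independent rounding of these flows would send several agents to one target. We therefore round repeatedly and recompute the flows for whatever remains unmatched. This takes $\Theta(\log n)$ rounds, and the point of the proof is that their loads add up to only a constant multiple of the bound for one round.

**Property 13.** *Let $Q\ge2$, and let $A_1,B_1,\dots,A_Q,B_Q\subseteq X$ be pairwise disjoint, with $|A_i|=|B_i|$. Then each $A_i$ can be matched one-to-one to $B_i$ by walks of length and combined load $O(\tau\log Q)$.*

*Reason.* Call the elements of the $A_i$ *sources*, those of the $B_i$ *sinks*, and both *terminals*. Fix a breadth-first spanning tree of $G$. Its diameter is at most $2\tau$. Let $D=\Delta+1$. For each round $r=1,\dots,\lceil3\ln n\rceil$, partition the tree into subtrees, called *clusters*, with between $r\tau$ and $Dr\tau$ vertices of $X$ each. If $m<r\tau$, use a single cluster.

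Let $u_r(v)$ be the number of terminals in the round-$r$ cluster of $v$ that are unmatched at the start of round $r$. Let $b_r=\max_vu_r(v)$.

*The flows.* In round $r$, spread every unmatched terminal evenly over the vertices of $X$ in its cluster, along the tree. The total density is at most $b_r/(r\tau)$. Join the spread sources to the spread sinks of each commodity by Property 12. If $m<r\tau$, then they already coincide and this step is omitted. Concatenation gives flows from the unmatched sources to the unmatched sinks of each commodity. Their length is $O(\tau\log Q)$, and their load at $v$ is at most
$$u_r(v)+O\!\left(\frac{b_r}{r}\log Q\right).\tag{3}$$

*The rounding.* Every unmatched source independently samples one of its walks according to their weights. Every sink that is hit is matched along one walk that hits it. We then recompute the flows, still within the bound (3), and repeat with the roles of sources and sinks reversed. This completes the round.

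Let $J$ be a set of unmatched sinks, and let $x_a$ be the weight that source $a$ sends to $J$. No walk hits $J$ in the first half of the round with probability $\prod_a(1-x_a)\le e^{-|J|}$. The same holds for sources in the second half. Given the past, any set $J$ of terminals thus stays entirely unmatched for a round with probability at most $e^{-|J|}$.

Let $t(a)$ be the number of rounds that terminal $a$ survives unmatched. For all integers $t_a\ge0$, it follows that
$$\Pr[t(a)\ge t_a\text{ for all }a]\le\exp\Bigl(-\sum_at_a\Bigr).\tag{4}$$
In particular, all terminals get matched except with probability $n^{-2}$.

*The second term of (3).* We have $b_1\le D\tau$. For $r\ge2$, inequality (4) shows that a given cluster has at least $b$ unmatched terminals with probability at most $(eDr\tau e^{-(r-1)}/b)^b$. For
$$b=\left\lceil eDr\tau e^{-(r-1)/2}+\frac{8\ln n}{r-1}\right\rceil,$$
this is at most $e^{-(r-1)b/2}\le n^{-4}$. By a union bound and (2), we have $\sum_rb_r/r=O(\tau+\log n)=O(\tau)$ except with probability $n^{-2}$.

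*The first term of (3).* Fix $v$. For each terminal $a$ that ever shares a cluster with $v$, let $\rho(a)$ be the first round in which it does. Then $\sum_ru_r(v)\le\sum_az_a$, where $z_a=\max(0,t(a)+2-\rho(a))$.

We have $e^{z_a/2}\le1+\sum_{k\ge1}e^{k/2}\mathbf 1[z_a\ge k]$. Expanding the product over $a$ and applying (4) gives
$$\mathbb E\exp\Bigl(\tfrac12\sum_az_a\Bigr)\le\prod_a\Bigl(1+\sum_{k\ge1}e^{2-k/2-\rho(a)}\Bigr)\le\exp\Bigl(O(1)\sum_rDr\tau e^{-r}\Bigr)=e^{O(\tau)}.$$
By Markov's inequality and (2), we have $\sum_ru_r(v)=O(\tau)$ except with probability $n^{-3}$.

*The sampled walks.* Let $\mu(v)$ be the sum of the loads at $v$ of all computed flows. Let $N(v)$ be the number of sampled walks that contain $v$. Given the past, each half of a round adds to $N(v)$ a sum of independent indicators whose mean is what it adds to $\mu(v)$. Hence $\mathbb E\exp(N(v)-(e-1)\mu(v))\le1$. Except with probability $n^{-3}$, we get $N(v)\le(e-1)\mu(v)+3\ln n$.

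With probability at least $1-4n^{-2}$, all of these events hold for all $v$. The matching is then complete, and $N(v)=O(\tau\log Q)$ by (3). ∎

### 4.3 From Walks to Plans

The next property uses the local maneuver of Push and Swap [16]. Let $q=2\Delta(L+3)$.

**Property 14.** *Let $U$ be a connected set of $O(1)$ vertices, at least $q$ of which are empty. Any permutation of the agents in $U$ can be performed in $O(1)$ time steps, using only $U$ and its neighbors and restoring all other agents.*

*Reason.* Fix a spanning tree of $U$. It suffices to transpose agents $x,y$ that are joined by a tree path with empty interior, since these transpositions generate all permutations. Any preparatory moves can be undone after the transposition. Recall also that anonymous agents can be rearranged arbitrarily within a connected set.

Move $y$ next to $x$ along the tree. Deleting their two vertices leaves fewer than $2\Delta$ subtrees, so one of them has at least $L+3$ empty vertices. By symmetry, assume that its root is adjacent to $x$.

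While the root has degree two in $G$, empty it by moves within the subtree, advance $x$ to it with $y$ following, and remove it from the subtree. The removed vertices form a corridor, so this happens at most $L$ times. Each time, the subtree loses one empty vertex. The final root $j$ thus has degree at least three, and its subtree has at least three empty vertices.

Add to the subtree the neighbors of $j$ that do not hold $x$ or $y$. The resulting set is connected, so we can empty any three of its vertices. If $y$ is not adjacent to $j$, empty $j$ and two of its neighbors. Move $x$ and $y$ to these neighbors and bring them back in the opposite order. If $y$ is adjacent to $j$, empty $j$ and a third neighbor. Move $x$ there, move $y$ to the place of $x$, and move $x$ through $j$ to the place of $y$. ∎

**Property 15.** *(a) $M_1=O(\tau)$. (b) The set $X$ can be chosen so that, whenever disjoint pairs in $X$ are joined by walks in $G$ of length and load at most $\ell$, the product of their transpositions has cost $O(\ell)$.*

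*Reason.* (a) Let $A$ and $B$ be the start and target sets. By Property 4(b), an exchange of $A\setminus B$ with $B\setminus A$ takes $O(\tau)$ swap steps in $G$. For anonymous agents, a swap of an agent with an empty vertex is a move, and every other swap can be omitted.

(b) Partition $V$ into connected clusters of size more than $q/\varepsilon$ and at most $O(1)$. Remove $q$ vertices from each cluster to obtain a set $X^+$ with $|X^+|\ge(1-\varepsilon)n\ge m$. Choose $X\subseteq X^+$ and fill $X^+\setminus X$ with dummy agents, which we delete from the final plan.

Let $H$ join two vertices of $X^+$ if their clusters are equal or adjacent. It is connected and has bounded degree. By Property 14, the transposition along an edge of $H$ takes $O(1)$ time steps. It uses vertices in common with only $O(1)$ other such transpositions, so a swap step of $H$ takes $O(1)$ time steps.

Replace every inner vertex of the given walks by a fixed vertex of $X^+$ in its cluster. This gives walks in $H$ of length and load $O(\ell)$, to which Property 4(b) applies. ∎

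**Theorem 2.** *Fix $\Delta$, $L$ and $\varepsilon>0$. Let $G$ be connected, with maximum degree at most $\Delta$ and no corridor of more than $L$ vertices, and let $m_0(\Delta,L,\varepsilon)\le m\le(1-\varepsilon)n$. Then $M_2=\Theta(\tau)$ and, for all $K\ge2$,*
$$M_K=O(M_2\log K).$$

*Proof.* Choose $X$ as in Property 15. A phase has at most $K^2$ pairs of sets. By Properties 13 and 15(b), it takes $O(\tau\log K)$ time steps. Properties 2(b) and 15(a) thus give $M_K=O(\tau\log K)$. Property 1 gives $\tau\le2M_2$. ∎

## 5 Examples

In this section, we give two lower bounds. The first shows why the comparison has to start at two teams. The second matches Theorem 2.

### 5.1 Example 1: The Second Team

We adapt the familiar examples with a single passing place [5, 12]. Let $m$ be even, and let $G$ be the path on $-m,\dots,m$ with a leaf attached to vertex $0$. Then $\tau=O(m)$, and $M_1=O(m)$ by [21]. Every instance is solvable, since the leaf lets us transpose any two consecutive agents.

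Give the leaf the coordinate $0$. Place one team of $m/2$ agents to the left of another, and require the opposite order. Two agents can change their order only if, at some time, one is on the leaf and the other is on vertex $0$. This holds for at most one pair per time step. Hence $M_2\ge m^2/4$, and $M_2/M_1=\Omega(m)$.

### 5.2 Example 2: Further Teams

For some $\alpha>0$ and all large even $N$, there is a cubic graph with $N$ vertices and expansion $\alpha$ [2]. Call it the *core*. At each core vertex, start a *comb*: a path with $N$ vertices, each of which has an extra leaf. Call the result $G_N$, and let $m=N^2=n/2$. Theorem 2 applies with $\Delta=5$, $L=1$ and $\varepsilon=1/2$.

**Theorem 3.** *On $G_N$ with $m=N^2$ agents, $M_K=\Theta(M_2\log K)$ for all $2\le K\le m$, with absolute constants.*

*Proof.* We first show that $\tau=O(N)$. Given sets $A,B$ of equal size, each comb has a surplus or deficit of at most $2N$. By expansion and the max-flow min-cut theorem, an integral flow in the core balances the combs with at most $\lceil2N/\alpha\rceil$ units per edge. Decompose it into simple paths, extend them into the combs, and match the remaining elements within their combs. These walks have length and load $O(N)$. Theorem 2 thus gives $M_2=O(N)$, as well as the claimed upper bound.

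Now let $4\le K\le N$. Split the combs into $K$ groups of at most $2N/K$ combs, and let one team start on the leaves of each group. Apply a uniformly random permutation to the combs. The targets of a team are the leaves of the images of its combs.

Let $\rho=\lfloor\log_4K\rfloor-1$. At most $4^\rho\cdot2N/K\le N/2$ core vertices are within distance $\rho$ of a group. For some permutation, at least half of the target combs are therefore at distance more than $\rho$ from all start combs of their team.

Whatever the target assignment is, at least $N^2/2$ agents then visit at least $\rho+2>\log_4K$ core vertices each. The core holds at most $N$ agents at a time, so $M_K\ge(N/2)\log_4K$.

For $N<K\le N^2$, use $M_K\ge M_N$. For $K<4$, use $M_K\ge M_2$. ∎

## 6 Conclusions

We compared the worst-case makespans of TAPF instances with different numbers of teams on the same graph. Suppose that $m$ is large, a constant fraction of the vertices is empty and all two-team instances are solvable. Then the second team can cost a factor $\Omega(m)$, while all further teams together cost a factor $O(\log^2m)$. If degrees and corridor lengths are bounded, then the worst-case price of $K$ teams is $\Theta(\log K)$.

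Two gaps remain. On arbitrary graphs at such densities, we place the worst ratio $M_m/M_2$ only between $\Omega(\log m)$ and $O(\log^2m)$, and we do not know whether the bound $O(\log K)$ holds. We also do not know whether the factor $n/h$ in Theorem 1 is needed on nearly full graphs. Our results concern the existence of plans for worst-case instances and do not predict the averages measured in [17].
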